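# Optimal-Ratio Region Detection: Strongly Polynomial Algorithms and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of detecting an optimal-ratio region between two coupled smooth surfaces in a $d$-D grid of $n$ voxels, for fixed $d\ge3$. Wu solved it in $O(n^3\log n)$ time, and later maximum flow algorithms lower the strongly polynomial bound to $n^{3-1/d+o(1)}$. We give faster deterministic, strongly polynomial algorithms for arbitrary real costs. With normalization by volume, the running time is $n^{1+o(1)}$. Provided that some region has non-negative net-cost, it is $n^{2+o(1)}$ for every positive concave normalization, and $p\,n^{1+o(1)}$ when that normalization is a minimum of $p$ affine functions with polynomially bounded integer coefficients. Under the Orthogonal Vectors Hypothesis, these exponents are optimal in every fixed dimension $d\ge3$. The main ingredient is an almost-linear time algorithm for finding a closed set of maximum ratio, where the denominator weights are polynomially bounded integers of either sign with a positive sum on every proper closed set.

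**Keywords:** Optimal-ratio region detection; closed set; fractional programming; strongly polynomial algorithms; fine-grained complexity

## 1. Introduction

This paper concerns the *optimal-ratio region detection (ORD)* problem of Wu [16]. It models the segmentation of a layered structure, such as a retinal layer or an arterial wall, from a volumetric image. The score of a region is divided by a function of its size, so that size alone is not rewarded.

Let $\Gamma=[1..N]^d$ be a grid of $n=N^d$ voxels, with $d\ge3$ fixed. Each $\mathbf x\in\mathcal D=[1..N]^{d-1}$ indexes a column of voxels $\mathbf x_1,\dots,\mathbf x_N$. A *heightfield surface* is a map $S:\mathcal D\to[1..N]$ that changes by at most $\Delta_i$ between columns adjacent in dimension $i$. Two such surfaces with $\delta^l\le S_2-S_1\le\delta^u$ enclose the *coupled-surfaces-bounded region* $R=\{\mathbf x_z:S_1(\mathbf x)\le z\le S_2(\mathbf x)\}$. Here $\Delta_i,\delta^l,\delta^u$ are given non-negative integers. Given real on-surface costs $b$ and in-region costs $c$, the *net-cost* of $R$ is
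$$\beta(R)=\sum_{i=1}^2\sum_{\mathbf x_z\in S_i}b(\mathbf x_z)+\sum_{\mathbf x_z\in R}c(\mathbf x_z).$$

The **ORD problem** asks for a region maximizing $\alpha(R)=\beta(R)/g(|R|)$, where $g$ is concave, positive at all feasible sizes, and evaluated in constant time. The principal examples are the volume $g(k)=k$ and the interclass-variance normalization $g(k)=\sqrt{k(n-k)}$. Unless $g$ is affine, we assume that some region has $\beta(R)\ge0$. Lemma 1 of [16] needs the same condition, since its proof uses the concavity of $\alpha^*g$, where $\alpha^*$ is the optimal ratio.

A natural approach is to maximize $\beta(R)-\theta|R|$ for a sequence of values $\theta$. For one surface, these problems form a monotone parametric flow problem. For two surfaces, $\theta$ enters with opposite signs and monotonicity is lost. Wu therefore uses $O(n)$ separate minimum cuts, obtains $O(n^3\log n)$ time even for $g(k)=k$, and asks for an improvement. The standard cost-independent bound for Newton's method is also $O(n)$ cuts [10].

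We prove the following deterministic, strongly polynomial bounds (Theorem 2) and lower bounds (Theorem 3). The latter assume the Orthogonal Vectors Hypothesis.

| Normalization | Wu [16] | Using [5] | This paper | Lower bound |
|---|---|---|---|---|
| Volume | $O(n^3\log n)$ | $n^{3-1/d+o(1)}$ | $n^{1+o(1)}$ | |
| Minimum of $p$ affine functions with integer coefficients of magnitude $n^{O(1)}$ | same | same | $p\,n^{1+o(1)}$ | $n^{1+c-o(1)}$ for $p=n^c$, $0<c\le1$ |
| Arbitrary concave | same | same | $n^{2+o(1)}$ | $n^{2-o(1)}$ |

For an affine $g$, we follow a single interior-point path through all scales of the costs, searching for the ratio along the way. The work at each scale is charged to a decrease of the potential or to the few nodes whose weights matter at that scale.

Previous work includes the convex hull model of Asano *et al.* [1], on which [16] builds. Substituting Orlin's maximum flow algorithm [9] into [16] gives $O(n^3/\log n)$ time. The algorithm of Dadush, Orlin, Sidford and Végh [5] gives $n^{3-1/d+o(1)}$, because the network has tree-depth $O(N^{d-1})$. This is the best strongly polynomial bound we know from the literature. For integer costs with polylogarithmically many bits, weakly polynomial flow algorithms [2, 4, 14] already give our exponents. Our algorithms remove the dependence on the costs, and our lower bounds apply to such inputs too.

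Several of our ideas have earlier sources. Contracting arcs of large flow and counting the nodes relevant at each scale follow [13, 9, 5]. Lazy descent along minimum-ratio cycles is from [4]. We use the data structure of [3], where contraction is also performed inside an interior-point method. Our refinement by rounds is in the spirit of Sherman [11], and Wice [14] also combines a steep penalty with damping.

## 2. Our Algorithms for the ORD Problem

### 2.1. The ratio closure model

A vertex set in a directed graph $G=(V,E)$ is *closed* if no arc leaves it, and *proper* if it is neither empty nor $V$. We use the graph transformation of [16] in the following form.

**Lemma 1.** *In $O(n)$ time one can build a graph whose proper closed sets $C$ correspond bijectively to the feasible regions $R$. The net-cost, and any affine function of $|R|$, can each be written as $w(C)=\sum_{v\in C}w_v$ with $w(V)=0$.*

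*Proof.* Put $T_1=S_1$ and $T_2=S_2-\delta^l$. Both range over $[1..N-\delta^l]$, and every constraint has the form $T_j(\mathbf y)\ge T_i(\mathbf x)-h$ with $h\ge0$.

For $2\le z\le N-\delta^l$, create a vertex $v_i(\mathbf x,z)$ meaning $T_i(\mathbf x)\ge z$. Give it an arc to $v_i(\mathbf x,z-1)$ and, for each constraint, an arc to $v_j(\mathbf y,z-h)$, whenever these vertices exist. Add a vertex $v_{\rm in}$ with arcs from all others and a vertex $v_{\rm out}$ with arcs to all others. The proper closed sets contain $v_{\rm in}$, omit $v_{\rm out}$, and encode exactly the feasible pairs of surfaces.

By taking prefix sums along columns, each function in the statement becomes a sum of functions of individual heights. Use their successive differences as weights, place the constant term on $v_{\rm in}$, and balance the total on $v_{\rm out}$. ∎

This leads to the **ratio closure problem**. We are given a graph of size $m=|V|+|E|$ that has a proper closed set, and vectors $w\in\mathbb R^V$ and $\sigma\in\mathbb Z^V$ with
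$$w(V)=\sigma(V)=0,\qquad\|\sigma\|_1\le m^{O(1)},\qquad\sigma(C)\ge1\ \text{ for every proper closed }C.$$
We seek a proper closed set maximizing $w(C)/\sigma(C)$. For the analysis, fix an optimal set $C^*$, let $\theta^*$ be its ratio, and put $y^*=\mathbf 1_{C^*}/\sigma(C^*)$.

For $f\in\mathbb R^E$, let $\partial f$ be the vector of net inflows. By Gale's theorem [7], a vector $r$ of sum zero equals $\partial f$ for some $f\ge0$ if and only if $r(C)\ge0$ for all closed $C$. Hence there are flows $u,f^*\ge0$ with
$$\partial u=\sigma,\qquad\partial f^*=\theta^*\sigma-w.$$
Let $U$ be the least power of two that is at least $\max(m,\|\sigma\|_1)$. We compute an integral $u\le U$ by deterministic maximum flow, which takes $m^{1+o(1)}$ time for polynomially bounded integer capacities [2]. The flow $f^*$ is used only in the analysis. The conditions on $\sigma$ also imply that $G$ is weakly connected.

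### 2.2. Computing an optimal-ratio closed set

We assume that $m$ is sufficiently large. The algorithm will contract arcs. These become *dead*, and all others, including loops, are *live*. A *node* is a vertex of the contracted graph, with $w$ and $\sigma$ summed over its members. Vectors are indexed by nodes or live arcs.

#### 2.2.1. Lazy descent along cycles

Suppose that each arc has a positive length and a gradient. The *ratio* of a closed walk, which may traverse arcs backwards, is its signed gradient divided by its length, both summed along the walk. We use the following result of Chen *et al.* [3, Section 3]; see [8] for a simpler construction.

**Lemma 2 ([3]).** *Let a graph of size $O(m)$, with $O(\log m)$-bit lengths and gradients, undergo polynomially many arc insertions and deletions. For some $\chi=m^{o(1)}$, a deterministic data structure with preprocessing time $m\chi$ and amortized update time $\chi$ does the following. It explicitly maintains a forest on copies of the vertices, in which every edge is a copy of an arc or joins copies of one vertex, and each arc has at most $\chi$ copies. After each update it returns a closed walk, given by at most $\chi$ forest paths and further arcs, whose ratio is at most $1/\chi$ times the minimum ratio of a cycle.*

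Take $\chi\ge\log_2m$ to be a power of two, and set
$$\varepsilon=\chi^{-3},\qquad J=\left\lceil\sqrt{\log m/\log\chi}\right\rceil,\qquad\nu=\lceil\log_2(4m^2)\rceil,\qquad\zeta=U^{-10}.$$
Let $\xi$ be the largest power of two with $(2\xi)^J\le U^{-19}$, and $A_0$ the least power of two with $A_0\ge20\nu/\xi$. Finally, set
$$A_j=\chi^{5j}A_0,\qquad A=A_J,\qquad\eta=\varepsilon/(16A),\qquad\omega=\eta^8.$$
Since $J\to\infty$ and $J\log\chi=o(\log m)$, both $A$ and $1/\omega$ are $m^{o(1)}$.

We shall decrease functions $F(f)=\sum_eF_e(f_e)$ equipped with lengths $\ell_e(f_e)$ between $U^{-O(1)}$ and $U^{O(1)}$. The functions $F'_e$ and $\ell_e$ will be continuous and piecewise smooth, with
$$|F'_e|\le\ell_e,\qquad|F''_e|,\ |\ell'_e|\le\eta^{-4}\ell_e^2.\tag{1}$$
The *size* of a change $c$ is $\sum_e\ell_e|c_e|$. Both size and (1) are invariant under rescaling a coordinate. We call $f$ *$\kappa$-stable* if
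$$\langle\nabla F(f),c\rangle\ge-\kappa\sum_e\ell_e|c_e|\quad\text{for every circulation }c.$$

The data structure holds stored values of $\ell_e$ and $F_e'$. By (1), a change of size $O(J\omega)$ on an arc alters each of these quantities by $O(\eta^3)\ell_e$. Stored values within this error are called *accurate*. Rounding of stored values and step lengths is absorbed in the same error.

**Lemma 3.** *Given accurate stored values and $\kappa\in[\eta,1]$, we can either certify $\kappa$-stability or find a circulation of size at most $2\omega$, called a* push*, that lowers $F$ by at least $\kappa\omega/(8\chi)$.*

*Proof.* Keep dead arcs in the data structure, with gradient zero and length $1/m$ times a fixed lower bound on the stored lengths of live arcs. Every cycle of the contracted graph then lifts to a cycle with the same gradient and at most twice the length.

If the returned walk has stored ratio greater than $-\kappa/(4\chi)$, all cycles of the contracted graph have stored ratio greater than $-\kappa/2$. Accuracy and cycle decomposition give stability. Otherwise, scale the walk to stored length $\omega$. This changes $F$ by at most $-\kappa\omega/(4\chi)+O(\eta^3\omega)$. ∎

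Besides pushes we use *drifts*, which are moves of size $O(\omega)$ along a fixed vector. As in [3, 4], moves are performed implicitly.

A sum of pushes is kept in a *register*. This is a dynamic tree [12] on the forest of Lemma 2, together with one explicit entry per arc, which absorbs the contents of a copy when that copy leaves the forest. A register adds a walk or reads a coordinate in $m^{o(1)}$ time. It also accumulates the size of the pushes on each copy and explicit entry, and reports an arc when one of its counters reaches $\omega/\chi$. A drift changes one scalar, and a priority queue reports an arc when the drifts on it have total size $\omega$.

A reported arc is *refreshed*: we read its exact value, replace its stored values, and clear its counters. This preserves accuracy. Each refresh is charged to accumulated size at least $\omega/\chi$, so **each move takes amortized time $m^{o(1)}$**.

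#### 2.2.2. Centered flows

The algorithm maintains an arc vector $f$ and scalars $\lambda\ge0$ and $\tau$ satisfying
$$\|\partial f-(\tau\sigma-\lambda w)\|_1\le1.\tag{2}$$
Initially $f=u$, $\tau=1$ and $\lambda=0$. An arc is contracted when a refresh finds $f_e\ge U^4$. Thus $f_e\le2U^4$ on live arcs, except immediately after the update of Section 2.2.4, when $f_e\le U^7$.

Let $\phi(x)=-\ln x$ for $x\ge1/4$, extended along its tangent for $x<1/4$. Use the lengths $\ell_e=-\phi'(f_e)$, which satisfy (1). Our potential is
$$\Phi=\langle y^*,\partial f\rangle+\sum_{e\ \rm live}\phi(f_e)-7\ln U\cdot\#\{\text{dead arcs}\}.$$
Its first term is unknown to the algorithm, but it is constant along circulations and has derivative 1 along $u$.

**Lemma 4.** *We have $\Phi\ge-7m\ln U$. As long as $\Phi\le4m^2$, no arc entering $C^*$ is contracted, and contractions do not increase $\Phi$.*

*Proof.* The first term is $\sum_es_e^*f_e$, where $s_e^*\in[1/U,1]$ on arcs entering $C^*$ and $s^*_e=0$ elsewhere. Each live arc contributes $s_e^*f_e+\phi(f_e)\ge-7\ln U$. This holds for negative $f_e$ too, since $\phi$ has slope $-4$ there. An arc entering $C^*$ therefore has $f_e\le U(\Phi+7m\ln U)<U^4$. Contracting any other arc replaces its contribution by $-7\ln U$. ∎

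To *center* $f$, perform the following moves until neither applies.

- Push as in Lemma 3, with $\kappa=\eta$.
- Let $Z$ be the stored value of $\sum_eu_e\ell_e$. If $|Z-1|>\eta$, drift by $tu$, where $t=\operatorname{sign}(Z-1)\,\omega/\max(1,Z)$, and add $t$ to $\tau$.

The derivative of $\Phi$ along $u$ is $1-\sum_eu_e\ell_e$. Hence every centering move has size at most $2\omega$ and lowers $\Phi$ by at least $\eta\omega/(8\chi)$. Centering does not increase the error in (2).

**Lemma 5.** *If $f$ is centered and (2) holds, then $f\ge1/2$, and there are node potentials $y_v\in[0,1]$ with $\langle y,\sigma\rangle=1$ such that*
$$s_e:=y_{{\rm head}(e)}-y_{{\rm tail}(e)}=(1\pm4\eta)/f_e.$$
*The* gap $\gamma=\theta^*-\langle y,w\rangle$ *equals $\sum_es_ef_e^*\ge0$, and*
$$\lambda\gamma\le3m,\qquad|\tau-\lambda\theta^*|\le3m,\qquad\Phi\le4m.$$

*Proof.* Stability says that the difference constraints $|s_e-\ell_e|\le\eta\ell_e$ have no negative cycle, so they have a solution $y$. We have $\langle y,\sigma\rangle=\sum_eu_es_e$ and $|Z-1|\le\eta$. Rescaling to $\langle y,\sigma\rangle=1$ therefore gives $s_e=(1\pm4\eta)\ell_e$.

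Shift $y$ so that its minimum is zero. Since $s\ge0$, its upper level sets are closed, and
$$1=\int_0^{\max y}\sigma(\{y>t\})\,dt\ge\max y.$$
Thus $s_e\le1$, which gives $f_e\ge1/2$ and $\ell_e=1/f_e$. The formula for $\gamma$ follows from $\partial f^*=\theta^*\sigma-w$.

Finally, $\langle y^*,\partial f\rangle\ge0$ and $\langle y,\partial f\rangle\le2m$. Pairing (2) with $y^*$ and with $y$ yields
$$-1\le\tau-\lambda\theta^*\le\tau-\lambda\theta^*+\lambda\gamma\le2m+1.$$
In particular $\langle y^*,\partial f\rangle\le2m+2$, and the three bounds follow. ∎

#### 2.2.3. Routing a sparse demand

To increase $\lambda$, we must route a new demand without spending time on the whole graph. We describe changes relative to the centered flow $f$. Write $fz$ for the coordinatewise product, and define
$$\operatorname{ex}(z)=\sum_{e\ \rm live}(z_e-\eta)^+.$$
This will control the error in linearizing the logarithms in $\Phi$. We can afford a loss of $m^{o(1)}$ in $\|z\|_1$, but need a nearly exact bound on $\operatorname{ex}(z)$.

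**Lemma 6.** *Let $f$ be centered and let $Q\in[1,m^2]$ be a power of two. Let $r$ have sum zero, $\|r\|_1\le U^7$, and at most $Q+1$ nonzero entries, all multiples of $\zeta$. In amortized time $Qm^{o(1)}$, a procedure* ROUTE *either fails or returns an implicit vector $z$, together with $\operatorname{ex}(z)$, such that*
$$\|\partial(fz)-r\|_1\le U^{-8},\qquad z\ge-\eta,\qquad\|z\|_1\le AQ.$$
*If some $z^*\ge-U^{-7}$ has $\partial(fz^*)=r$ and $\|z^*\|_1\le3Q$, then* ROUTE *succeeds and*
$$\operatorname{ex}(z)\le\|z^*\|_1+\varepsilon Q.$$
*After several calls with the same $f$, any one returned change $fz$ can be added to $f$ within the same total time bound.*

*Proof.* We first assume that $z^*$ exists.

*The rounds.* Add a hub with an *auxiliary* arc to each node in the support of $r$. On these arcs set $f_e=\zeta$ and $z_e^*=0$. Norms $\|\cdot\|_1$ of arc vectors will omit auxiliary arcs. Define $\operatorname{viol}_e(z)$ to be $\max(0,-z_e)$ on live arcs and $|z_e|$ on auxiliary arcs.

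We maintain a vector $a$ with $\partial(fa)=r$ through rounds $j=0,\dots,J-1$. Initially it uses only auxiliary arcs, so its violations are at most $U^{17}$. At the start of round $j$ we shall have $\|a\|_1\le A_jQ$. For that round, put
$$\rho_e=\eta+|a_e|,\qquad P_e(z_e)=\left(\frac{2\operatorname{viol}_e(z)}{\xi\rho_e}\right)^{\nu},\qquad\Psi(z)=\sum_{e\ \rm live}\psi(z_e)+\sum_eP_e(z_e),$$
where $\psi(0)=0$ and $\psi'(x)=\min(1,x^+/\eta)$. Note that $\Psi\ge\operatorname{ex}\ge0$. Use lengths $1+|P'_e|$ on live arcs and $1/\rho_e+|P_e'|$ on auxiliary arcs. Condition (1) holds because $\psi''\le1/\eta$ and
$$P_e''\le\max\{(P'_e)^2,\ (2\nu/(\xi\rho_e))^2\}.$$

Let $\kappa=\varepsilon/(8A_j)$ and $h=\omega/(2A_jQ)$. Starting from $z=0$, repeat the following $1/h$ times: push until $z$ is $\kappa$-stable for $\Psi$, then drift by $ha$. At the end $z=a+c$, where $fc$ is a circulation. Replace $a$ by
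$$a^{\rm new}=a+(1-\xi)c=(1-\xi)z+\xi a.$$

*The growth of $\Psi$.* We claim that each drift raises $\Psi$ by at most $h(\|z^*\|_1+\varepsilon Q)$. Inductively, we may assume $\Psi\le4Q$. The inequality $x^{\nu-1}\le2x^\nu+2^{1-\nu}$ for $x\ge0$ gives
$$\sum_e|P'_e|\rho_e\le\frac{2\nu}{\xi}(2\Psi+1)\le\frac{18\nu Q}{\xi}.$$
Consequently
$$\ell_e\le U^3,\qquad\sum_e\ell_e|a_e|\le A_jQ+(Q+1)+18\nu Q/\xi\le2A_jQ.\tag{3}$$
In particular, the drift has size at most $\omega$.

Since $f(z^*-a)$ is a circulation, stability implies
$$\langle\nabla\Psi,a\rangle\le\sum_e\big((\nabla\Psi)_ez_e^*+\kappa\ell_e|z_e^*|\big)+\kappa\sum_e\ell_e|a_e|.$$
On live arcs $P'_e\le0$, so a term with $z_e^*\ge0$ is at most $(1+\kappa)z^*_e$. The terms with $z_e^*<0$ total at most $2U^{-3}$. The last sum contributes at most $\varepsilon Q/4$. Thus $\langle\nabla\Psi,a\rangle\le\|z^*\|_1+\varepsilon Q/2$. By (1), the second-order error of the drift is $O(\eta^{-4}\omega^2)\le h\varepsilon Q/2$. This proves the claim.

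*The result of a round.* At its end, $\Psi(z)\le\|z^*\|_1+\varepsilon Q\le4Q\le2^\nu$, and hence
$$\operatorname{viol}_e(z)\le\xi\rho_e\quad\text{for all }e.\tag{4}$$
It follows that $\operatorname{viol}_e(a^{\rm new})\le\xi\eta+2\xi\operatorname{viol}_e(a)$. Here, on a live arc with $a_e>0$, the added term $\xi a_e$ cancels the corresponding part of (4). After $J$ rounds, all violations are at most $2\xi\eta+(2\xi)^JU^{17}\le\eta$.

The pushes in a round lower $\Psi$ by at most $4Q$ in total. Their number is therefore at most
$$32\chi Q/(\kappa\omega).\tag{5}$$
Since live arcs have length at least 1, this gives $\|c\|_1\le512\chi^4A_jQ$ and $\|a^{\rm new}\|_1\le A_{j+1}Q$. Convexity of $\operatorname{ex}$ preserves the bound $\operatorname{ex}(a)\le\|z^*\|_1+\varepsilon Q$. We return the final $a$ without its auxiliary arcs, which changes the demand by at most $m\zeta\le U^{-8}$.

*Implementation.* Use a second instance of Lemma 2. Between calls it gives each live arc gradient zero and the length stored in the first instance. These values are accurate at $z_e=0$.

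Call an arc *listed* if it is auxiliary or has been reported during this call. Only listed arcs enter the drift queue, and only they are reset after a round. An unlisted arc has $|a_e|,|z_e|=O(J\omega)$. Its stored values are therefore accurate, it satisfies (4), and it contributes nothing to $\operatorname{ex}$.

Each round uses its own register, and we log all forest changes and pushes. Dynamic trees support worst-case logarithmic operations [12]. We can thus clear these registers after the call by undoing their operations and replaying only the forest changes. One further register forms part of $f$. It reads the log once a call has been selected, adds the pushes of that call multiplied by $1-\xi$, and skips the other pushes. The arcs it reports are then refreshed in both instances.

Finally, we drop the assumption that $z^*$ exists. We declare failure if a stored length, or the stored sum over listed arcs, exceeds twice its bound in (3). We also fail if (4) fails on a listed arc or if (5) is exceeded. These tests enforce the asserted properties of any returned vector and limit the call to $Qm^{o(1)}$ moves. ∎

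#### 2.2.4. Searching for the ratio

The algorithm runs in phases. Let $\lambda_0$ be the value of $\lambda$ at the start of the current phase, and define
$$\operatorname{dev}_v(\theta)=\begin{cases}|\theta-w_v/\sigma_v|&\text{if }\sigma_v\ne0,\\|w_v|&\text{if }\sigma_v=0.\end{cases}$$
Let $\bar\theta$ be the lower median of the numbers $w_v/\sigma_v$ over nodes with $\sigma_v\ne0$. A node is *active* if $\lambda_0\operatorname{dev}_v(\theta^*)\ge\zeta/2$. This last notion is used only in the analysis.

For a budget $Q$, call $\theta$ *sparse* if at most $Q$ nodes have $\lambda_0\operatorname{dev}_v(\theta)\ge\zeta$. We keep the two kinds of nodes in search trees, ordered by $w_v/\sigma_v$ and by $|w_v|$. These provide the median, and let us test sparsity and list the exceptional nodes in $O(Q\log m)$ time.

To *try* a pair $(\mu,\theta)$ with $0<\mu\le\lambda_0$, reject it if $\theta$ is not sparse. Otherwise, retain only the exceptional entries of $\mu(\theta\sigma-w)$, and reject if their norm exceeds $U^7/4$. Round them to multiples of $\zeta$ by binary search, and adjust one entry to make the sum zero. The resulting $r$ satisfies
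$$\|r-\mu(\theta\sigma-w)\|_1\le6U\zeta\le U^{-8}.$$
*Accept* the pair if ROUTE succeeds on $r$ with $\operatorname{ex}(z)\le2Q$.

Put $L=\lceil\log_2(6m)\rceil$.

**PROCEDURE ADVANCE$(Q)$**

**Step 0.** Set $\hat\theta=\tau/\lambda$.

**Step 1.** For $\mu=2^{-L}\lambda_0,2^{1-L}\lambda_0,\dots,\lambda_0$, try $\bar\theta$ and all values $\hat\theta+j\varepsilon Q/\mu$ with integer $|j|\le8A/\varepsilon$. If none is accepted, leave the loop. Otherwise keep an accepted pair of least $\operatorname{ex}$, and let $\hat\theta$ be its value of $\theta$.

**Step 2.** If any pair was kept, take the last one, $(\mu,\theta)$, with its vector $z$. Add $fz$ to $f$, $\mu$ to $\lambda$, and $\mu\theta$ to $\tau$. Then center $f$.

Apart from centering, a call takes amortized time $Qm^{o(1)}$. It adds at most $2U^{-8}$ to the error in (2).

**Lemma 7.** *If at most $Q/3$ nodes are active, a pair is kept. The last kept pair satisfies $\operatorname{ex}(z)\le\mu\gamma+3\varepsilon Q$, and either $\mu=\lambda_0$ or $\mu\gamma>Q/2$.*

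*Proof.* Consider a value $\mu$ reached in Step 1 with $\mu\gamma\le2Q$. We first show that $\mu|\hat\theta-\theta^*|\le7AQ$. For the first value, this follows from Lemma 5. For a later value, pair $y$ with the demand routed at $\mu/2$. Since $|\langle y,\partial(fz)\rangle|\le2\|z\|_1$, we get $(\mu/2)|\hat\theta-\langle y,w\rangle|\le3AQ$, which suffices.

Next we find a sparse candidate with $-\zeta\le\mu(\theta-\theta^*)\le\varepsilon Q$. If at most $2Q/3$ nodes have $\sigma_v\ne0$, every $\theta$ is sparse, and a grid candidate works. Otherwise, more than half of these nodes are inactive. Then $\lambda_0|\bar\theta-\theta^*|<\zeta/2$, every exceptional node for $\bar\theta$ is active, and $\bar\theta$ works.

For this candidate, the flow $\mu f^*+\mu(\theta-\theta^*)u$ has demand $\mu(\theta\sigma-w)$. Correct it along a spanning tree to have demand $r$, changing each arc by at most $U^{-8}$. Dividing by $f$ and applying Lemma 5 gives a vector with
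$$z^*\ge-U^{-7},\qquad\|z^*\|_1\le\mu\gamma+2\varepsilon Q\le3Q.$$
The demand has norm $O(U^6)$, so it passes the magnitude test. By Lemma 6, ROUTE returns $\operatorname{ex}(z)\le\mu\gamma+3\varepsilon Q$.

Thus a pair is kept whenever $\mu\gamma\le Q$, which includes the first value of $\mu$. This proves the final alternative. The bound on $\operatorname{ex}$ follows from minimality if $\mu\gamma\le2Q$, and from the acceptance rule otherwise. ∎

**Lemma 8.** *The update in Step 2 raises $\Phi$ by at most $3Q$. If at most $Q/3$ nodes are active, it raises $\Phi$ by at most $4\varepsilon Q$. If moreover $\mu<\lambda_0$, the whole call either lowers $\Phi$ by at least $Q/(400\chi)$ or leaves a gap $\gamma'<\gamma/2$.*

*Proof.* For $x\ge-\eta$ we have $-\ln(1+x)\le-x+(x-\eta)^++\eta|x|$. By Lemma 5, $\sum_ez_e\ge\langle y,\partial(fz)\rangle-4\eta\|z\|_1$. The update therefore raises $\Phi$ by at most
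$$\langle y^*-y,\partial(fz)\rangle+\operatorname{ex}(z)+5\eta AQ\le-\mu\gamma+\operatorname{ex}(z)+\varepsilon Q.$$
Here we used $\langle y^*-y,\theta\sigma-w\rangle=-\gamma$, which holds for every $\theta$. The acceptance rule and Lemma 7 give the first two assertions.

For the third, let primes refer to the end of the call, and put $\delta=\Phi-\Phi'$. Centering lowers $\Phi$ by at most $\delta+4\varepsilon Q$. It thus makes at most $8\chi(\delta+4\varepsilon Q)/(\eta\omega)$ moves, each changing the values $\phi(f_e)$ by at most $3\omega$ in total. With sums taken over the arcs still live,
$$\sum_e|\ln(f_e'/f_e)|\le2AQ+24\chi(\delta+4\varepsilon Q)/\eta.\tag{6}$$
On the final contracted graph, $\partial(f'-f)$ is $\partial(fz)$ plus a multiple of $\sigma$. Hence
$$\mu\gamma'=\sum_es'_e(f'_e-f_e)-\langle y^*,\partial(f'-f)\rangle+O(U^{-8}).$$
For $x>0$, checking $x\le1$ and $x>1$ separately shows that
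$$(1-x)+4\eta|1-x|\le-\ln x+4\eta|\ln x|.$$
Apply this with $x=f_e/f'_e$. Newly dead arcs contribute non-negatively to $\delta$, so (6) gives
$$\mu\gamma'\le\delta+4\eta\sum_e|\ln(f'_e/f_e)|+O(U^{-8})\le97\chi(\delta+4\varepsilon Q).$$
If $\delta<Q/(400\chi)$, the right side is at most $Q/4$, whereas $\mu\gamma>Q/2$. ∎

#### 2.2.5. The complete algorithm

**PROCEDURE RATIO-CLOSURE**

**Step 0.** Set $f=u$, $\tau=1$, $\lambda=0$, and center $f$.

**Step 1.** Compute $M=\max_v\operatorname{dev}_v(\bar\theta)$. If $M=0$, return a sink strongly connected component of the contracted graph. If $\lambda<\zeta/M$, add $(\zeta/M-\lambda)\bar\theta$ to $\tau$ and set $\lambda=\zeta/M$.

**Step 2 (a phase).** Set $\lambda_0=\lambda$. For $Q=1,2,4,\dots$, run a *block* of $L$ calls to ADVANCE$(Q)$. As soon as a call ends with $\lambda\ge2\lambda_0$, go to Step 1.

**Theorem 1.** *The ratio closure problem of Section 2.1, with arbitrary real $w$ and polynomially bounded integral $\sigma$, can be solved deterministically in strongly polynomial time $m^{1+o(1)}$.*

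*Proof.* We argue by induction over the calls that (2) holds and $Q\le m^2$. Under these conditions, Lemmas 5 and 8 give $\Phi\le4m^2$ throughout. By Lemma 4, $C^*$ survives all contractions.

*Counting active nodes.* For a phase, let $k$ count the distinct nodes that are active at the start of at least one of its calls. Step 1 ensures $\lambda_0M\ge\zeta$. Thus a node attaining $M$ or the node defining the median is active, and $k\ge1$.

At a centered flow, (2) and Lemma 5 give
$$\lambda_0\operatorname{dev}_v(\theta^*)\le\lambda|\theta^*\sigma_v-w_v|\le2mU^4+3mU+1\le U^6.$$
For a fixed set of original vertices, $\operatorname{dev}_v(\theta^*)$ is constant, while $\lambda_0$ at least doubles between phases. Each node is therefore counted in $O(\log m)$ phases. Fewer than $2m$ nodes ever exist, so
$$\sum_{\rm phases}k=O(m\log m).\tag{7}$$

*Bounding the budgets.* Consider a block with $Q\ge3k$ that does not end its phase. All its calls have $\mu\le\lambda_0/2$, so Lemma 7 gives $\lambda_0\gamma>Q\ge1$ before each of them. Since $\lambda_0\gamma\le3m\le2^{L-1}$, the first $L-1$ calls cannot all halve the gap. By Lemma 8, the block lowers $\Phi$ by at least
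$$Q/(400\chi)-4L\varepsilon Q\ge Q/(500\chi).$$
At centered flows, $\Phi$ ranges over an interval of length $O(m\log m)$. Budgets are therefore $O(\chi m\log m)$, which is less than $m^2$.

There are consequently $O(m\log^3m)$ calls. Each call and each execution of Step 1 adds $O(U^{-8})$ to the error in (2). This completes the induction.

*Running time.* Let $Q_{\rm f}$ be the final budget of a phase. Blocks with $Q<3k$ raise $\Phi$ by $O(Lk)$ in total. If $Q_{\rm f}\ge6k$, the penultimate block lowers it by at least $Q_{\rm f}/(1000\chi)$, and the last raises it by at most $4L\varepsilon Q_{\rm f}$. If $Q_{\rm f}<6k$, the entire phase raises it by $O(Lk)$. In either case, the phase lowers $\Phi$ by at least
$$Q_{\rm f}/(2000\chi)-O(Lk).$$
Summing and using (7) gives $\sum Q_{\rm f}=O(\chi m\log^2m)$.

The work outside centering is thus $m^{1+o(1)}$, and so is the sum of all increases of $\Phi$. Each centering move lowers $\Phi$ by at least $\eta\omega/(8\chi)$, so centering also takes $m^{1+o(1)}$ time in total.

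*Correctness.* By (7), the algorithm stops. At that point $w=\bar\theta\sigma$ on the contracted graph. Since $C^*$ survives, $\bar\theta=\theta^*$ and the graph is not strongly connected. The returned set is therefore proper, closed and optimal.

*Lengths of numbers.* Only arithmetic operations and comparisons are used. Demands are rounded before they reach the data structures, whose numbers have polylogarithmic length. For rational input, $\bar\theta$ and $M$ are simple expressions in sums of input weights. The value $\lambda$ is an earlier value $\zeta/M$ times a product of polynomially many short rationals. Each update of $\tau$ has the form $\tau\leftarrow a\tau+b$, where $a,b$ have polynomial length independently of $\tau$. All numbers therefore have polynomial length. ∎

### 2.3. Computing an optimal-ratio coupled-surfaces-bounded region

**Theorem 2.** *Fix $d\ge3$. Let the costs be arbitrary reals, let $g$ be concave and positive at all feasible sizes, and suppose that some region has non-negative net-cost. An optimal-ratio coupled-surfaces-bounded region can be computed deterministically in strongly polynomial time*

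*(a) $p\,n^{1+o(1)}$, if $g$ is given as the minimum of $p$ affine functions with integer coefficients of magnitude $n^{O(1)}$;*

*(b) $n^{2+o(1)}$ for every such concave $g$ that can be evaluated in constant time.*

*For $p=1$, the assumption on the net-cost is unnecessary.*

*Proof.* (a) Write $g=\min_jg_j$. Each $g_j(|R|)$ is a positive integer, so Lemma 1 and Theorem 1 maximize $\beta(R)/g_j(|R|)$ in $n^{1+o(1)}$ time. This settles $p=1$. In general, all these maxima are non-negative, and $\beta/g=\max_j\beta/g_j$ whenever $\beta\ge0$. The best of the $p$ regions is therefore optimal.

(b) We use the convex hull model of [1, 16]. Since $\alpha^*\ge0$, the function $(k,\beta)\mapsto\beta-\alpha^*g(k)$ is convex and increasing in $\beta$. Its maximum over the points $(|R|,\beta(R))$ is zero and is attained at a vertex of their upper hull. Hand probing [6] finds all $O(n)$ such vertices with $O(n)$ maximizations of $\beta(R)-\theta|R|$. Each is a ratio closure problem with constant denominator 1. ∎

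**Corollary 1.** *For arbitrary real costs, a region maximizing $\beta(R)/|R|$ can be computed in strongly polynomial time $n^{1+o(1)}$.*

For $g(k)=\sqrt{k(n-k)}$, we follow the convention of [16] that $R=\Gamma$, if feasible, has net-cost zero and is disregarded. The proof of (b) still applies. Indeed, if an optimal point lies inside a hull edge, convexity makes the left endpoint optimal too.

**Corollary 2.** *Under this convention, if the optimal ratio is non-negative, a region maximizing $\beta(R)/\sqrt{|R|(n-|R|)}$ can be computed in strongly polynomial time $n^{2+o(1)}$.*

## 3. Matching Lower Bounds for the Detection of an Optimal-Ratio Region

The *Orthogonal Vectors Hypothesis (OVH)* states that for every $\epsilon>0$ there is a constant $c_0$ for which no $O(t^{2-\epsilon})$-time algorithm decides whether two lists of $t$ vectors in $\{0,1\}^{c_0\log t}$ contain an orthogonal pair. It follows from the Strong Exponential Time Hypothesis [15]. Our reduction uses only $O(\log n)$-bit integers. It applies to the word RAM and to the arithmetic model, with OVH read in the same model.

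Complementing the second list turns orthogonality into the coordinatewise relation $\mathbf a\le\mathbf b$. Replacing $\mathbf a$ by $(\mathbf a,\bar{\mathbf a},\mathbf 0)$ and $\mathbf b$ by $(\mathbf b,\mathbf 1,\bar{\mathbf b})$ makes the Hamming weight constant within each list. We therefore consider such lists $\mathcal A$ and $\mathcal B=\{\mathbf b^{(1)},\dots,\mathbf b^{(p)}\}$, in dimension $D=O(\log n)$. Each has at most $c_dn/D^3$ vectors, for a small constant $c_d>0$.

### 3.1. Construction of the feasible regions

Set all smoothness parameters to 8, $\delta^l=1$ and $\delta^u=N$. With $T_1=S_1$ and $T_2=S_2-1$, the separation constraint becomes $T_1\le T_2$. Number the domain coordinates from zero. A *site* is a pair consisting of a surface and a column.

Any sum of functions of the heights of individual sites is a net-cost. To realize functions $f_1,f_2$ of $S_1,S_2$ on a column, put
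$$C(0)=0,\qquad C(z)=f_2(z)-f_1(z)-C(z-1),$$
and use $c(\mathbf x_z)=C(z)-C(z-1)$ and $b(\mathbf x_z)=f_2(z)-C(z)$.

We shall impose *rules* that restrict the height of a site or prescribe the thickness $T_2-T_1$ of a column. Every prescribed thickness will be the least possible under the height rules. Linear penalties on these thicknesses, and larger penalties on forbidden heights, then give negative net-cost to every region that breaks a rule. Polynomially bounded penalties suffice.

Let $K=2D+4$ and $\rho=\lfloor N/(20D)\rfloor$, and let $W$ be the largest multiple of $K$ not exceeding $N/2$. All boxes below span the full range of $x_3,\dots,x_{d-1}$.

**The data box** is $0\le x_1,x_2<W$, divided into $K\times K$ tiles. Congruences are modulo $K$. It contains two kinds of *nets*.

- *Wire $i$*, for $1\le i\le D$, consists of the $T_1$-sites with $x_2\equiv2i$ and the $T_2$-sites with $x_1\equiv2i$.
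- There is one *tester* for each tile and each choice of even $x_3,\dots,x_{d-1}$. It consists of the $T_1$-sites there with $x_2\equiv2D+2$, $x_1\not\equiv0$, and the $T_2$-sites with $x_1\equiv2D+2$, $x_2\not\equiv0$.

There are *layers* $\ell=1,\dots,\lfloor\rho/100\rfloor$, and hence $\Omega(n/D^3)$ pairs of a tester and a layer. Assign a vector of $\mathcal A$ to each pair, using every vector.

In layer $\ell$, the base height is $30\ell$ on $T_1$ and $30\ell+11$ on $T_2$. A site outside the nets must have a base height. A net site must be 5 below or 5 above a base height, representing bit 0 or bit 1.

We modify these heights in *marked* columns, raising both values on $T_1$ by one and lowering both on $T_2$ by one. Two kinds of columns are marked.

- A column whose two sites belong to the same net is marked in every layer. We prescribe its thickness to be 9. This is the least possible, since its thickness is non-negative and congruent to 9 modulo 10.
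- A column where a tester on $T_1$ meets wire $i$ on $T_2$ is marked in those layers where the tester's vector has $a_i=1$.

**Lemma 9.** *The configurations of the data box that obey the rules correspond exactly to choices of a layer $\ell$, wire bits $\mathbf u\in\{0,1\}^D$, and tester bits such that $\mathbf a\le\mathbf u$ for the vector $\mathbf a$ of every tester with bit 1. They all have the same volume, and thickness at most 16 on the lateral boundary.*

*Proof.* On one surface, heights from different layers differ by at least 19, so each surface uses a single layer. Adjacent sites of a net differ by at most 1 if their bits agree, and by at least 9 otherwise. Distinct nets are never adjacent on one surface, and a net site differs from its base height by at most 6.

The prescribed thickness 9 forces the two surfaces to use the same layer, and the two parts of each net to use the same bit. A marked column then has thickness $9+10(\mathrm{bit}_2-\mathrm{bit}_1)$, which imposes exactly $\mathrm{bit}_1\le\mathrm{bit}_2$. Unmarked columns impose no condition.

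Every net has equally many sites on the two surfaces, so its bit does not affect the volume. Every layer has equally many marked columns, because the Hamming weight in $\mathcal A$ is constant. Finally, a boundary column is unmarked and has at most one net site. ∎

**The query boxes.** For $1\le i\le D$, choose $y_i\equiv2i$ with $|y_i-6i\rho|\le K$. Query box $i$ is
$$2\rho\le x_1-(W-1)\le4\rho,\qquad|x_2-y_i|\le\rho.$$
Let $\bar t(\mathbf x)$ be the minimum of $\lfloor\rho/4\rfloor$ and the distance from $\mathbf x$ to the lateral boundary of this box. Put $z_0=1$ and $z_1=\lceil\rho/2\rceil$. We require
$$T_1\in\{z_0,z_1\},\qquad T_2\in[z_0,z_0+\bar t]\cup[z_1,z_1+\bar t],$$
and thickness zero on the boundary. By smoothness, a single bit $q_i$ selects $z_{q_i}$ for both surfaces throughout the box.

Let $k_i$ be the total thickness in the box. It counts the *cells* $(\mathbf x,t)$, $1\le t\le\bar t(\mathbf x)$, that are *filled*, meaning that $t\le T_2(\mathbf x)-z_{q_i}$. There are $\Omega(n/D^3)$ cells, and hence at least $p$. Order them by increasing $t$. Filling any prefix gives a smooth surface, since neighboring heights then differ by at most 2.

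**Outside the boxes** we prescribe thickness zero. Every region obeying the rules thus has size
$$|R|=k_0+k_1+\dots+k_D$$
for a fixed $k_0$. The column $\mathbf o_i=(W-1+\rho,y_i,0,\dots,0)$ lies halfway between wire $i$ and query box $i$.

**Lemma 10.** *Every region obeying the rules satisfies*
$$T_1(\mathbf o_i)\le8\rho+1+q_i(30\ell-6+10u_i)\qquad(1\le i\le D).$$
*Any valid configurations of the individual boxes extend to such a region with equality for all $i$.*

*Proof.* Outside the boxes, smoothness bounds $T_1$ above by
$$Z(\mathbf x)=\min\Big\{N-1,\ \min_{\mathbf x'\text{ in a box}}\big(T_1(\mathbf x')+8\|\mathbf x-\mathbf x'\|_1\big)\Big\}.$$
Within one box, the inner minimum is attained at the column nearest to $\mathbf x$. Heights in the boxes are at most $\rho$, and distinct boxes are at distance at least $2\rho$. Hence $Z(\mathbf x)=T_1(\mathbf x')+8$ next to a boundary column $\mathbf x'$. The thickness at $\mathbf x'$ is at most 16, so setting $T_1=T_2=Z$ outside the boxes is feasible.

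At $\mathbf o_i$, the data box and query box $i$ are at distance $\rho$, and the other boxes are at distance at least $2\rho$. Therefore
$$Z(\mathbf o_i)=8\rho+\min\{z_{q_i},\,30\ell-5+10u_i\},$$
which is the asserted value. ∎

### 3.2. Assignment of the costs

We treat two normalizations together. In the first, $g=g_0=\sqrt{k(n-k)}$. In the second, $g_0(k)=k(2n-k)$, and $g$ is the minimum of its tangents at $k_0+Dj$, $1\le j\le p$. These tangents have integer coefficients of magnitude at most $n^2$. In both cases $g_0''\le-1/n$ and $g\ge g_0$, with equality at those $p$ points.

Put $H(k)=n^4g_0(k_0+Dk)/D$, so that $H''\le-n^3D$. Let $\mathbf b^{(k)}=\mathbf b^{(1)}$ for $k\notin[1..p]$, and define
$$F_{i,q}(k)=\lfloor H(k)\rfloor-n^2\cdot[\,q\ne b_i^{(k)}\,].$$
The second differences of $F_{i,q}$ are negative. Let $h$ be the common Hamming weight in $\mathcal B$. Apart from the penalties, the net-cost consists of the following terms, each determined by the height of one site.

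1. In query box $i$, the amount $F_{i,q_i}(0)$, plus $F_{i,q_i}(j)-F_{i,q_i}(j-1)$ for each $j$ whose cell is filled.
2. The amount $n(T_1(\mathbf o_i)-8\rho-1)-10nu_i$ for each $i$, and the single amount $-nh(30\ell-6)$.
3. The amount $D$ for each tester with bit 1.

By concavity, the terms of type 1 in box $i$ total at most $F_{i,q_i}(k_i)$, with equality for a prefix. The terms of type 3 total at most $n$. Types 2 and 3 together total at most $nD\rho+n\le n^2$.

**Lemma 11.** *Some region has $\alpha(R)>n^4$ if and only if $\mathbf a\le\mathbf b$ for some $\mathbf a\in\mathcal A$ and $\mathbf b\in\mathcal B$.*

*Proof.* "$\Leftarrow$" Let $\mathbf a\le\mathbf b^{(j)}$. Choose $\mathbf u=\mathbf q=\mathbf b^{(j)}$, select a layer containing $\mathbf a$, and give bit 1 to just one tester holding it. Fill the first $j$ cells of each query box, and extend by Lemma 10. The terms of type 2 cancel, so
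$$\beta(R)=D\lfloor H(j)\rfloor+D>DH(j)=n^4g(|R|).$$

"$\Rightarrow$" Such a region obeys the rules. Let $\bar k$ be the mean of $k_1,\dots,k_D$. Then $\beta(R)>DH(\bar k)$, whereas the terms of type 1 total at most
$$DH(\bar k)-\frac{n^3D}{2}\sum_{i=1}^D(k_i-\bar k)^2-n^2\,\#\{i:q_i\ne b_i^{(k_i)}\}.$$
The sum of squares is at least $1/2$ unless all $k_i$ agree. Since the other terms total at most $n^2$, we must have $k_1=\dots=k_D=j$ and $\mathbf q=\mathbf b^{(j)}$ for some $j$.

By Lemma 10, the terms of type 2 now total at most $-10n\,\#\{i:u_i>q_i\}$. Types 2 and 3 must have a positive sum. Thus $\mathbf u\le\mathbf q$ and some tester has bit 1. By Lemma 9, its vector satisfies $\mathbf a\le\mathbf u\le\mathbf b^{(j)}$. ∎

**Theorem 3.** *Assume OVH, and fix $d\ge3$, $\epsilon>0$ and $0<c\le1$. Even for integer costs of magnitude $n^{O(1)}$ and a positive optimal ratio, the ORD problem cannot be solved*

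*(a) in $O(n^{2-\epsilon})$ time for $g(k)=\sqrt{k(n-k)}$;*

*(b) in $O(n^{1+c-\epsilon})$ time when $g$ is a minimum of at most $n^c$ affine functions with integer coefficients of magnitude $n^{O(1)}$.*

*Proof.* Given lists of $t$ vectors, choose $n=N^d=O(t\log^3t)$ large enough for the construction. It takes $n\log^{O(1)}n$ time. The optimal ratio is positive, as the region in the first part of Lemma 11 shows when all tester bits are zero. We may replace $\delta^u=N$ by $N-2$, which excludes $R=\Gamma$ and affects no region obeying the rules. Part (a) now follows from Lemma 11.

For (b), split $\mathcal B$ into $O(n^{1-c})$ lists of at most $n^c$ vectors and build one instance for each. The supposed algorithm would decide the original instance in time $O(n^{2-\epsilon})+n^{2-c}\log^{O(1)}n$, contradicting OVH. ∎

## 4. Conclusion

We have shown that the ORD problem for two coupled surfaces can be solved in strongly polynomial almost-linear time under normalization by volume. When the optimal ratio is non-negative, almost-quadratic time suffices for every positive concave normalization. Under OVH, the exponent 2 is necessary already for the interclass-variance normalization in three dimensions.

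The subpolynomial factors in our bounds are large, so a practical algorithm with comparable guarantees remains to be found. It would also be interesting to obtain the bound $p\,n^{1+o(1)}$ for affine pieces with arbitrary real coefficients.
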